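# AuditBatch: The Batch Complexity of Best-of-Both-Worlds Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Best-of-both-worlds bandit algorithms have regret $O(\sqrt{KT})$ on adversarial losses and $O(\sum_i \ln T/\Delta_i)$ on stochastic losses. We determine how often such an algorithm must read its feedback when the losses are stochastic. For horizons at least polynomial in $K$ and the inverse gaps, the optimal expected number of batches is $\Theta(\Gamma\ln T)$. Here $\Gamma$ is an explicit function of the gaps that lies between $1/\Delta$ and $(1+\log^*K)/\Delta$, and $\Delta$ is the smallest gap. The upper bound is attained by a new algorithm, AuditBatch. The matching lower bound holds on every Bernoulli instance with means in $[1/4,3/4]$. When polylogarithmic stochastic regret is enough, we also find the exact constant: the optimal number of batches is $(1+o(1))\ln T/(2\kappa)$, where $(e^\kappa-1)/\kappa=1+\Delta$.

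## 1 Introduction

We study bandits with $K\ge2$ arms and a known horizon $T\ge\max\{K,3\}$. In round $t$ the learner pulls an arm $A_t$ and suffers the loss $\ell_{t,A_t}\in[0,1]$. It aims to minimize the regret
$$
R_T=\max_{i}\ \mathbb E\sum_{t=1}^T(\ell_{t,A_t}-\ell_{t,i}).
$$
Two regimes are standard. In the *adversarial* regime the loss sequence is arbitrary but fixed in advance. We write $\bar R_T$ for the supremum of $R_T$ over such sequences. By averaging, $\bar R_T$ also bounds the regret on any random sequence drawn in advance.

In the *stochastic* regime the losses are independent, and $\ell_{t,i}$ has law $\nu_i$ with mean $\mu_i$. We write $R_T(\nu)$ for the regret. Let $i^*$ be a best arm, $\mu^*=\mu_{i^*}$ and $\Delta_i=\mu_i-\mu^*$. Sort the gaps of the other arms as $\Delta=\Delta_{(1)}\le\dots\le\Delta_{(K-1)}$. Unless stated otherwise, $\Delta>0$. Put
$$
H=\sum_{i\ne i^*}\frac1{\Delta_i}\ \ge\ \max\{K-1,\ 1/\Delta\}.
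$$

Tsallis-INF [17] attains $\bar R_T=O(\sqrt{KT})$ and $R_T(\nu)=O(H\ln T)$ without knowing the regime, but it updates after every round. In clinical trials and parallel experiments, updates are expensive.

**Definition 1.** A *batched policy* splits the rounds into consecutive batches. At the start of a batch it chooses the length of the batch and the arm for each of its rounds, using its own randomness and the feedback from earlier batches. The losses of these pulls are revealed when the batch ends. The number of batches is denoted by $M_T$.

Very few batches suffice for logarithmic stochastic regret alone [7, 9, 14]. Worst-case regret $O(\sqrt T)$, on the other hand, requires $\Omega(\sqrt T)$ batches on some sequences [7]. These facts leave the following question open.

> *How many batches does a best-of-both-worlds algorithm need on a given stochastic instance?*

The answer involves the iterated logarithm. Let $\tau_0=1$, $\tau_{j+1}=2^{\tau_j}$ and $\log^*x=\min\{j\ge0:\tau_j\ge x\}$.

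**Definition 2.** The *batch index* of a stochastic instance is
$$
\Gamma=\max_{1\le k<K}\frac{\rho_k}{\Delta_{(k)}},\qquad \rho_k=1+\big(\log^*k-\log^*(H/k)\big)_+ .
$$

Always $1/\Delta\le\Gamma\le(1+\log^*K)/\Delta$. If all gaps are equal, then $\Gamma=\big(1+(\log^*(K-1)-\log^*(1/\Delta))_+\big)/\Delta$.

### 1.1 Motivation

After $t$ stochastic rounds, the best arm leads by about $\Delta t$. An adversary can erase this lead in $\Delta t$ rounds. A robust learner should therefore read its feedback about that often, which suggests $\ln T/\Delta$ batches.

Many arms create a second difficulty. Suppose that all gaps are constant. Logarithmic regret allows only $O(1)$ pulls of a typical bad arm each time $t$ doubles. With so few pulls, many bad arms look good by chance, and an arm that has really improved is hidden among them.

A bad arm looks good on $n$ pulls with probability $e^{-\Theta(n)}$, so the learner can afford $e^{\Theta(n)}$ pulls of it in the next batch. Isolating one arm out of $K$ in this way takes about $\log^*K$ batches, and they must all finish before the lead is gone.

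### 1.2 Contribution

- We give an algorithm with $\bar R_T\le14\sqrt{KT}$ and $R_T(\nu)=O(H\ln T)$. It uses $O(\Gamma\ln T)$ batches in expectation whenever $H\ln^2T$ is at most a small constant times $\sqrt{KT}$ (Theorem 2). To our knowledge, no earlier algorithm with both regret bounds was shown to use $o(T)$ batches for fixed $K$.
- We prove matching lower bounds, instance by instance (Theorems 3 and 4). In particular, the iterated logarithm cannot be removed.
- We find the exact asymptotic number of batches when the stochastic regret may be polylogarithmic (Theorem 5).

### 1.3 Structure

Section 2 reviews earlier work. Section 3.1 collects background, and Section 3.2 presents AuditBatch with its analysis. Section 3.3 proves the lower bounds, and Section 3.4 gives the exact constant. Appendix A contains the concentration inequalities and the main technical lemma.

## 2 Related work

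### 2.1 Batched bandits

Perchet et al. [12] and Gao et al. [8] studied the trade-off between batches and stochastic regret. Esfandiari et al. [7] obtained regret $O(H\ln T)$ with $O(\ln T)$ batches. On a fixed instance, $O(\ln\ln T)$ batches in expectation [9], or asymptotically even a constant number [14], are enough. These algorithms have no adversarial guarantee.

For adversarial losses and $M$ batches, [7] gives a separate algorithm with regret $\tilde O(\sqrt{T(K+T/M)})$ and a lower bound $\Omega(T/M)$. Our Theorem 3 refines their idea of changing the losses inside a batch. Qiao and Wu [13] consider batch schedules that are imposed on the learner.

Tower-type sample sizes and $\log^*K$ round bounds appear in the work of Agarwal et al. [1] on best-arm identification. We use such sample sizes to monitor arms that have already been discarded.

### 2.2 Best-of-both-worlds bandits

Bubeck and Slivkins [5] introduced the scheme of discarding arms, testing them occasionally, and moving to an adversarial algorithm when a test fails. Auer and Chiang [3] obtained regret $O(H\ln T)$ in this scheme, using the lead over a discarded arm to pay for late detection. AuditBatch follows this outline. Zimmert and Seldin [17] attained the optimal order in both regimes. As published, all of these algorithms read their feedback after every round.

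The closest results with restricted updates concern delays and switching costs. Algorithms for delay $d$ [10, 16] can be run on batches of length $d$, but their adversarial bounds contain a term of order $\sqrt{dT}$. Rouyer et al. [15] run Tsallis-INF on about $T^{2/3}$ blocks, with adversarial regret of order $T^{2/3}$ and stochastic regret of order $T^{1/3}$. Amir et al. [2] make the stochastic regret logarithmic, but they limit changes of arm and not observations.

## 3 Main Results

### 3.1 Background information

Throughout, $\Lambda=\ln T$ and $S=\sqrt{KT}\ge K$. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide universal constants. We use the elementary facts
$$
\tau_j\ge2^j,\qquad \tau_{j+1}\ge\tau_j^2,\qquad \log^*(xy)\le\log^*x+\log^*y+1\quad(x,y\ge1).\tag{3.1}
$$
The following algorithm serves as a fallback.

**Theorem 1** (Theorem 1 in [17]). *Run for at most $T$ rounds with batches of length one, Tsallis-INF has regret at most $4\sqrt{KT}+1$ on every fixed loss sequence. On every stochastic instance with a unique best arm, its regret is $O(H\ln T)$.*

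### 3.2 AuditBatch: optimal regret with few batches

An audit checks that the average loss of a discarded arm stays above a threshold $m$. It keeps a cumulative-sum statistic in the sense of Page [11]. As the statistic grows, the audit asks for more pulls and for shorter batches. Let $J$ be the least $j$ with $\tau_j^2\ge\Lambda$.

**Definition 3.** An *audit* has parameters $m\in[0,1]$, $g\in(0,1/8]$, $u\ge1$ and an integer $r\ge1$. Put
$$
j_0=(\log^*(u^2)-6)_+,\qquad w_j=2^{-j-3}+\frac{r\,\mathbf 1\{j>j_0\}}{8(j-j_0+r)^2},\qquad z_j=\sum_{n=1}^jw_n\le\frac14 .
$$
Its state is a *clock* $\theta$, initially $S/g$, and a *deficit* $x$, initially $0$. Its *level* $d$ is the largest $j\in\{0,\dots,J\}$ with $z_j\le x$. Set
$$
\phi=256\min\{\tau_d^2,\Lambda\}+gu,\qquad \omega=\frac{r}{16\,((d-j_0)_++2+r)^2}\le\frac1{128}.
$$
The audit *admits* a batch length $B$ if $B\le\omega g\theta$. For such a batch let $h=B/\theta$ and $\bar n=\phi h/g^2$.

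- If $\bar n\ge1$, the audit requests $\lceil\bar n\rceil$ pulls, and $Y$ is the average of $m-\ell$ over their losses $\ell$.
- If $\bar n<1$, it requests one pull with probability $\bar n$, and then $Y=(m-\ell)/\bar n$. Otherwise it requests none and $Y=0$.

After the batch it sets $\xi=hY/g$, $x\leftarrow(x+\xi)_+$ and $\theta\leftarrow\theta+B$.

The definition gives
$$
\xi\le\omega\ \text{ if }\bar n\ge1,\qquad \xi\le1/\phi\ \text{ if }\bar n<1,\qquad \sum h\le2\Lambda .\tag{3.2}
$$
The sum runs over the batches of one audit. Its bound holds because $h\le2\ln(1+h)$ and the clock grows in total by a factor of at most $2(1+gT/S)\le T$.

**Algorithm 1 (AuditBatch).** Start with active set $\mathcal A=\{1,\dots,K\}$, $N=0$ and a *ledger* $Q_i=0$ for each arm. Repeat the following steps, cutting the last batch at round $T$. After an *alarm*, run a fresh copy of Tsallis-INF for all remaining rounds.

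1. Let $B$ be the largest integer that all running audits admit and that, if $|\mathcal A|\ge2$, is at most $\min\{S,\ 4K+|\mathcal A|N\}$.
2. Raise an alarm if $B<4K$ or $\sum_{i\notin\mathcal A}\phi_i/g_i>S/4$.
3. Give each audit the pulls it requests. Split the rest of the $B$ pulls as evenly as possible among the active arms. Play all pulls in uniformly random order.
4. Update the audits. Let $L$ be the total loss of the batch and $\bar\ell_i$ the average loss observed on arm $i$ in it. Add $L-B\bar\ell_i$ to $Q_i$ if $i$ is active, and add $L-B(m_i-2g_i)$ otherwise. Raise an alarm if some $Q_i>S$ or some $x_i>1$.
5. If $|\mathcal A|\ge2$, let $N$ be the least number of pulls of an active arm and $\varepsilon=\sqrt{2\Lambda/N}$. For active $i$, let $\hat\mu_i$ be the mean of its first $N$ losses, and put
$$g_i=\tfrac18\big(\hat\mu_i-\min_{j\in\mathcal A}\hat\mu_j\big),\qquad m_i=\hat\mu_i-2g_i.$$
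Remove each arm with $g_i\ge\varepsilon$ from $\mathcal A$, reset its ledger to $0$, and start its audit with $u=r=1$.
6. If Step 5 has just left one active arm, restart all audits and reset their ledgers to $0$. Keep $m_i$ and $g_i$, and let $\hat H=\sum_{i\notin\mathcal A}1/g_i$. The audit with the $k$-th smallest $g_i$ now uses
$$u=\sqrt{\hat H/k},\qquad r=1+\big(\log^*k-\log^*(\hat H/k)\big)_+ .$$

**Theorem 2.** *There is a universal constant $C$ such that AuditBatch satisfies the following.*

*(i) $\bar R_T\le14\sqrt{KT}$.*

*(ii) $R_T(\nu)\le CH\ln T$ on every stochastic instance with $\Delta>0$.*

*(iii) $\mathbb E_\nu M_T\le C\,\Gamma\ln T$ on every such instance with $CH\ln^2T\le\sqrt{KT}$.*

*Proof.* Before any alarm, call the batches with $|\mathcal A|\ge2$ Stage I and the others Stage II. For the analysis we complete the last batch and perform its updates in Step 4. Losses after round $T$ are taken to be zero in (i) and are drawn from $\nu$ in (ii) and (iii).

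We first check that Step 3 is feasible. Since $g_i\theta_i\ge\max\{S,B\}$, Step 2 gives $\sum_i\bar n_i\le\min\{B,S\}/4$. Write $n_i$ for the number of pulls of arm $i$ in the batch. Then
$$
\sum_{i\notin\mathcal A}n_i\le K+\frac{\min\{B,S\}}4\le\min\Big\{\frac B2,\,2S\Big\},\qquad n_i\ge\Big\lfloor\frac{B}{2|\mathcal A|}\Big\rfloor\ge\frac B{4|\mathcal A|}\ge1\quad(i\in\mathcal A).\tag{3.3}
$$

**Part (i).** Fix a loss sequence and an arm $i$. The run consists of at most four periods: arm $i$ is active, it is in its first audit, it is in its second audit, or Tsallis-INF is running. The period of each batch is known before the batch starts.

Given the pull counts, each pull falls on a uniformly random round of the batch. Hence $B\bar\ell_i$ in the active period, and $B(m-Y)$ in an audit, are conditionally unbiased estimates of the total loss of arm $i$ in the batch.

The expected regret against $i$ in the active period is therefore the expected final value of $Q_i$. Before the last batch of the period, $Q_i\le S$. That batch adds at most $B-n_i$, which is at most $S$ in Stage I and at most $2S$ in Stage II by (3.3). This period costs at most $3S$.

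Consider an audit that lasts $D$ rounds. The expected regret against $i$ during it equals
$$
\mathbb E\Big[Q_i^{\rm end}-2gD+\sum BY\Big].
$$
Let $\theta'$ be the clock at the start of its last batch, so that $g\theta'\le S+gD$. We have $BY=g\theta\xi$, the clock increases, and the deficit is nonnegative. Induction over the batches gives $\sum BY\le g\theta'x^{\rm end}$.

By Step 4 and (3.2), $x^{\rm end}\le1+1/128$. Since $m-2g\ge0$, we also have $Q_i^{\rm end}\le S+g\theta'/128$. The expression in brackets is thus at most $S-2gD+2g\theta'\le3S$. Adding the four periods and using Theorem 1 gives $\bar R_T\le9S+4S+1\le14S$.

**Part (ii).** By Hoeffding's inequality and a union bound, with probability at least $1-2T^{-2}$ every execution of Step 5 has $|\hat\mu_i-\mu_i|\le\varepsilon$ for all active $i$. We stop the run at the first execution where this fails. This changes the expected regret and the expected number of batches by at most $1$.

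In the stopped run $i^*$ is never removed. Every removed arm satisfies
$$
6g_i\le\Delta_i\le10g_i,\qquad g_i\le\mu_i-m_i\le3g_i,\qquad m_i-2g_i\ge\mu^*+3g_i.\tag{3.4}
$$
In Stage II this implies $6H\le\hat H\le10H$, and so
$$
u_i^2\ge1/g_i,\qquad \sum_iu_i\le2\sqrt{(K-1)\hat H}\lesssim H,\qquad r_i/g_i\le10\,\Gamma.\tag{3.5}
$$
In Stage I we have $j_0=0$ and $\sum_iu_i\le H$. Hence Lemma 1 of Appendix A applies to every audit.

We next count the pulls of active arms. Let $p_j$ be the number of Stage I pulls of arm $j$ while it is active. Let $a_j$ be the size of $\mathcal A$ in the last Stage I batch in which $j$ is active. Put $\tilde\Delta_j=\max\{\Delta_j,\Delta\}$.

An arm that survives Step 5 has gap below $10\varepsilon$, and in Stage I some suboptimal arm is active. So $N\le200\Lambda/\tilde\Delta_j^2$ at the start of that batch. In each batch the shares of active arms are positive and differ by at most one, so arm $j$ has at most $2N$ earlier pulls. It receives at most $N+4K/a_j+1$ more. Therefore
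$$p_j\lesssim\Lambda/\tilde\Delta_j^2+K/a_j.$$
The active sets are nested, so the $k$-th smallest $a_j$ is at least $k$. It follows that
$$
\sum_j\Delta_jp_j\lesssim H\Lambda,\qquad \sum_jp_j\lesssim H\Lambda/\Delta,\qquad \sum_j\sqrt{p_j}\lesssim H\sqrt\Lambda.\tag{3.6}
$$

By Lemma 1, the expected number of pulls in one audit is at most
$$
2\,\mathbb E\sum\bar n=\frac2{g^2}\,\mathbb E\sum\phi h\ \lesssim\ \frac{\Lambda}{g^2}\Big(\sum_{j\ge0}\tau_j^{-5}+gu\Big)\ \lesssim\ \Lambda\Big(\frac1{g^2}+\frac ug\Big).
$$
Each pull costs at most $10g$. By (3.4) and (3.5), all audits together cost $O(H\Lambda)$. The active arms cost $O(H\Lambda)$ by (3.6), and so does Tsallis-INF. This proves (ii).

**Part (iii): alarms are rare.** Let $\eta_t=\ell_{t,A_t}-\mu_{A_t}$. Given the past and the plan of a batch, its variables $\eta_t$ are independent and centered, and each lies in an interval of length one. With probability $1-O(T^{-2})$, all of the following hold.

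(a) No deficit exceeds $1$. This follows from Lemma 1, since there are at most $2K$ audits.

(b) Each audit makes at most $2\sum\bar n+3\Lambda$ pulls. Its number $n$ of pulls in a batch satisfies $\mathbb Ee^{n-2\bar n}\le1$, so Ville's inequality applies.

(c) On every interval of $n$ rounds within $[1,T]$, we have $\sum\eta_t\le\sqrt{2n\Lambda}$. This is the Azuma–Hoeffding inequality with a union bound.

(d) For each arm $i$, put $c_t=1-(B/n_i)\mathbf 1\{A_t=i\}$ in the batches where $i$ is active. At the end of each such batch, the sums from round $1$ satisfy
$$\sum c_t\eta_t\le\frac1{8H}\sum c_t^2+3H\Lambda.$$
This follows from Hoeffding's lemma with parameter $1/H$ and Ville's inequality.

Assume (a)–(d). By (b), (3.2) and $\phi\le256\Lambda+gu$, an audit makes $O(\Lambda^2(g^{-2}+u/g))$ pulls. So the audits make $O(H^2\Lambda^2)$ pulls in total. Together with (3.6), this bound also gives $\sum_t\Delta_{A_t}\lesssim H\Lambda^2$ up to any alarm.

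For a ledger that has run for $n$ rounds of an audit, (3.4) and (c) give
$$
Q_i\le\sum_t\Delta_{A_t}+\sqrt{2n\Lambda}-3g_in\le\sum_t\Delta_{A_t}+\frac\Lambda{6g_i}\lesssim H\Lambda^2 .
$$

For an active arm, $Q_i\le\sum_t\Delta_{A_t}+\sum_tc_t\eta_t$. One batch contributes $B(B-n_i)/n_i$ to $\sum c_t^2$. In Stage II this is at most twice the number of audit pulls in the batch. In Stage I it is at most $16|\mathcal A|^2\min_{j\in\mathcal A}n_j$ by (3.3). By (3.6), the Stage I contributions sum to at most
$$
16\sum_{j,j'}\min\{p_j,p_{j'}\}\le16\Big(\sum_j\sqrt{p_j}\Big)^2\lesssim H^2\Lambda .
$$
So (d) gives $Q_i\lesssim H\Lambda^2$ here too. If $S\ge CH\Lambda^2$ with $C$ large, Step 4 raises no alarm.

For Step 2, note that $\sum_i\phi_i/g_i\lesssim H\Lambda$. Also $1/\omega\le16r(J+3)^2\lesssim\Lambda$, because $r,J\le1+\log^*T$. Every audit therefore admits all lengths up to $cS/\Lambda$, for a universal $c\in(0,1]$. For large $C$ this exceeds $4K$, and Step 2 raises no alarm either. Thus Tsallis-INF contributes $O(1)$ batches in expectation.

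**Part (iii): counting batches.** A Stage I batch with $B=4K+|\mathcal A|N$ increases $N$ by at least $N/2+1$. There are $O(\Lambda)$ such batches. Every other Stage I batch has length $\gtrsim S/\Lambda$. By (3.3) and (3.6), Stage I lasts $O(H\Lambda/\Delta)$ rounds. So these other batches number $O(H\Lambda^2/(S\Delta))=O(1/\Delta)$.

Charge each Stage II batch to an audit with $B=\lfloor\omega g\theta\rfloor$, and let $k$ be the rank of that audit in Step 6. Then $h\ge\omega g/2$. There are two cases.

If $d\le j_0+r+5$, then $\omega\gtrsim1/r$. By (3.5), $B\gtrsim\theta/\Gamma\ge(1+D)/\Gamma$, where $D$ is the number of Stage II rounds so far. Each such batch multiplies $1+D$ by $1+\Omega(1/\Gamma)$, so there are $O(\Gamma\Lambda)$ of them.

Otherwise $d>j_0+r+5\ge\log^*k$. Since $1/\omega\le16r(d+3)^2\lesssim r\tau_d^2$, we get $1\le2h/(\omega g)\lesssim\Gamma\tau_d^2h$. By Lemma 1, the expected number of these batches is at most a constant times
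$$
\Gamma\Lambda\sum_{k\ge1}\ \sum_{j>\log^*k}\tau_j^{-5}\ \lesssim\ \Gamma\Lambda\sum_{k\ge1}k^{-5}\ \lesssim\ \Gamma\Lambda .\qquad\blacksquare
$$

### 3.3 Lower bounds

For $y>0$, let $\kappa(y)$ be the positive root of $(e^\kappa-1)/\kappa=1+y$. The left side is at least $1+\kappa/2$, so $\kappa(y)\le2y$. Our first lower bound uses only the adversarial guarantee.

**Theorem 3.** *For every batched policy and every stochastic instance with $\Delta>0$,*
$$
\mathbb E_\nu M_T\ \ge\ \frac1{\kappa(\Delta)}\ln\Big(1+\frac{\Delta T}{2\bar R_T}\Big).
$$
*If $\Delta=0$, then $\mathbb E_\nu M_T\ge T/(4\bar R_T)$.*

*Proof.* Let arms $1$ and $2$ have gaps $0$ and $\Delta>0$. For an integer $0\le s<T$, let $t(s)$ be the last round of the batch that contains round $s+1$.

For $i\in\{1,2\}$, consider losses that follow $\nu$ up to round $s$, and afterwards equal $0$ on arm $i$ and $1$ on all other arms. The batch containing round $s+1$ is planned from earlier feedback. So $t(s)$ and the pulls up to $t(s)$ have the same law in both environments as under $\nu$.

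Comparison with arm $i$ gives
$$
\bar R_T\ge-\Delta_is+\mathbb E_\nu\,\#\{t\in(s,t(s)]:A_t\ne i\}.
$$
Adding the two inequalities yields $\mathbb E_\nu\,t(s)\le(1+\Delta)s+2\bar R_T$. Put $\sigma=2\bar R_T/\Delta$. For all real $s\in[0,T)$ we obtain
$$
\mathbb E_\nu[t(\lfloor s\rfloor)+\sigma]\le(1+\Delta)(s+\sigma).
$$

Divide by $(s+\sigma)^2$ and integrate over $[0,T)$. A batch $(a,b]$ contributes $e^y-1$ to the left side, where $y=\ln\frac{b+\sigma}{a+\sigma}$. These values of $y$ sum to $L=\ln(1+T/\sigma)$. Hence $\mathbb E_\nu\sum(e^y-1)\le(1+\Delta)L$.

The tangent line at $\kappa=\kappa(\Delta)$ gives $e^y-1\ge e^\kappa y-\kappa(e^\kappa-1-\Delta)$. Therefore
$$
(e^\kappa-1-\Delta)L\le\kappa(e^\kappa-1-\Delta)\,\mathbb E_\nu M_T .
$$
Since $e^\kappa>1+\Delta$, the first claim follows. The argument also works with any positive upper bound in place of $\Delta$. Letting this bound tend to zero proves the second claim. $\blacksquare$

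If the stochastic regret must also have the optimal order, more batches are needed.

**Theorem 4.** *For $\gamma\in(0,1/3]$ and $C_0\ge1$ there is $c=c(\gamma,C_0)>0$ with the following property. Let $\nu$ be a Bernoulli instance with means in $[1/4,3/4]$ and $H\le T^\gamma$. Every batched policy with $\bar R_T\le T^{1-2\gamma}$ and $R_T(\nu)\le C_0H\ln T$ satisfies*
$$
\mathbb E_\nu M_T\ge c\,\Gamma\ln T .
$$

*Proof.* Let $k$ attain the maximum in Definition 2, and write $g=\Delta_{(k)}$ and $\rho=\rho_k$. Since $\Delta\ge T^{-\gamma}$, Theorem 3 gives
$$\mathbb E_\nu M_T\ge\frac{\ln(1+T^\gamma/2)}{2\Delta}\ge\frac{\gamma\Lambda}{4\Delta}.$$
This proves the claim if $g\ge\rho\Delta$, or if $\rho$ is bounded in terms of $\gamma$ and $C_0$. We may therefore assume
$$
g<\rho\Delta,\qquad \rho-7-\log^*(68C_0\rho/\gamma)\ge\rho/2.\tag{3.7}
$$
In particular $\log^*k\ge13$, so $\gamma\Lambda\ge\ln k\ge36$. Let $I$ be the set of the $k$ suboptimal arms with the smallest gaps.

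**Windows.** Starting from $s=\lceil T^{1-\gamma}\rceil$, form consecutive windows $(s,s+W]$ of length $W=\lceil16gs\rceil\le17gs$. In each window, $gs\ge T^{1-2\gamma}\ge\bar R_T$. The number of windows that fit in the horizon is at least
$$\frac{\gamma\Lambda-\ln2}{17g}-1\ge\frac{\gamma\Lambda}{34g}.$$

Under $\nu$, the arms of $I$ receive at most $C_0H\Lambda/\Delta$ pulls in expectation. So in at least half of the windows, the numbers $N_i$ of pulls inside the window satisfy
$$
\frac1k\sum_{i\in I}\mathbb E_\nu N_i\le U:=\frac{68C_0\rho}{\gamma}\cdot\frac Hk .
$$
Fix such a window.

Let $b=\log^*U\ge4$, and let $r$ be the largest integer with $b+2r+4\le\log^*k$. By (3.1) and (3.7), $r\ge\rho/4$. Put $a_0=0$, $a_j=\tau_{b+2j}$ for $1\le j\le r$, and $a=a_r$. Then
$$k>\tau_{b+2r+3}\ge16^a,\qquad a\le k\le T^\gamma\le W/4.$$

**An improved arm must be pulled often.** For $i\in I$, let $\mathbb P_i$ be the law of the run when $\nu$ is changed as follows: arm $i$ has loss $0$ in the window, and all arms have loss $0$ after it. Comparison with arm $i$ gives
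$$gs\ge\bar R_T\ge-gs+\tfrac14\,\mathbb E_i[W-N_i].$$
Hence $\mathbb E_i[W-N_i]\le W/2$. By Markov's inequality,
$$
\mathbb P_i(N_i>a)\ge\mathbb P_i(N_i>W/4)\ge1/3.\tag{3.8}
$$

**This takes more than $r$ batches.** For each arm, generate in advance the independent losses that its successive pulls in the window will return. Let $Z_{i,n}$ be the event that the first $n$ of these losses of arm $i$ are zero. Then $\mathbb P_\nu(Z_{i,n})\ge4^{-n}$.

Couple the runs under $\mathbb P_i$ and $\mathbb P_\nu(\cdot\mid Z_{i,n})$ by sharing all other randomness. A batch that meets the window then has the same plan in both runs, provided that the earlier batches made at most $n$ pulls of $i$ in the window.

Let $N_{i,j}$ count the pulls of $i$ in the window made by the first $j$ batches that meet it. If there are fewer than $j$ such batches, let $N_{i,j}=N_i$. The coupling gives
$$
\mathbb P_i(N_{i,j-1}\le a_{j-1},\ N_{i,j}>a_j)\le\mathbb P_\nu(N_i>a_j\mid Z_{i,a_{j-1}})\le\frac{4^{a_{j-1}}\,\mathbb E_\nu N_i}{a_j}.
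$$
With $y_j=\tau_{b+2j-1}\ge\tau_5$, we have $4^{a_{j-1}}U/a_j\le y_j^3\,2^{-y_j}\le1/y_j$. Summing over $j$ and averaging over $i$ gives
$$
\frac1k\sum_{i\in I}\mathbb P_i(N_{i,r}>a)\le\frac1{12}.\tag{3.9}
$$

**These batches also occur under $\nu$.** Let $F$ be the event that more than $r$ batches meet the window. It holds whenever $N_{i,r}\le a<N_i$. By the coupling, (3.8) and (3.9),
$$
\frac1k\sum_{i\in I}\mathbb P_\nu(F\mid Z_{i,a})\ge\frac1k\sum_{i\in I}\mathbb P_i(F,\ N_{i,r}\le a)\ge\frac14 .
$$
The left side equals $\mathbb E_\nu[\mathbf 1_FX]$, where $X=\frac1k\sum_{i\in I}\mathbf 1_{Z_{i,a}}/\mathbb P_\nu(Z_{i,a})$. The events $Z_{i,a}$ are independent, so $X$ has mean $1$ and variance at most $4^a/k\le4^{-a}$. Thus $\mathbb P_\nu(F)\ge1/4-2^{-a}\ge1/6$.

On $F$, at least $r$ batches end inside the window. Summing over the chosen windows gives
$$
\mathbb E_\nu M_T\ge\frac{\gamma\Lambda}{68g}\cdot\frac r6\ge\frac{\gamma}{1632}\,\Gamma\Lambda .\qquad\blacksquare
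$$

The upper and lower bounds now answer the question of Section 1.

**Corollary 1.** *Consider the policies that satisfy parts (i) and (ii) of Theorem 2. Let $\nu$ be a Bernoulli instance with means in $[1/4,3/4]$ and $\Delta>0$, and let $T\ge\max\{H^6,T_0\}$, where $T_0$ is a universal constant. Then the smallest value of $\mathbb E_\nu M_T$ over these policies is $\Theta(\Gamma\ln T)$, with universal constants.*

*Proof.* We have $K\le2H\le2T^{1/6}$. For large $T_0$ this gives $CH\ln^2T\le\sqrt{KT}$ and $14\sqrt{KT}\le T^{2/3}$. Apply Theorem 2, and Theorem 4 with $\gamma=1/6$. $\blacksquare$

### 3.4 The exact constant for polylogarithmic regret

With slightly more exploration, the bound of Theorem 3 is attained exactly. The policy uses a randomly shifted geometric grid, a device known from online bidding [6].

**Theorem 5.** *There are policies with $\bar R_T\le14\sqrt{KT}$ such that, on every fixed instance with $\Delta>0$ and as $T\to\infty$,*
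$$
R_T(\nu)=O(K\ln^5T),\qquad \mathbb E_\nu M_T=(1+o(1))\frac{\ln T}{2\kappa(\Delta)} .
$$
*No policies with $\bar R_T\le T^{1/2+o(1)}$ have a smaller leading constant.*

*Proof.* The lower bound follows from Theorem 3. For the upper bound, run Tsallis-INF if $2K\Lambda^5>S$. Otherwise let $\delta=1/\Lambda$ and pull each arm $\lceil\Lambda^3\rceil$ times in one batch. Let $a$ be the empirically best arm, and let $g$ be its empirical lead minus $4\delta$. If $g\le0$, move to Tsallis-INF.

If $g>0$, number the remaining rounds $t=1,2,\dots$. Independently in each round, pull each arm $i\ne a$ with probability $q_t=\Lambda^4/(S+t)$, and pull $a$ with the remaining probability. Note that $Kq_t\le\delta$ and $\sum_tq_t\le\Lambda^5$. For $i\ne a$ define
$$
G_i(t)=\sum_{s\le t}\Big(g+\ell_{s,A_s}-\frac{\mathbf 1\{A_s=i\}\,\ell_{s,i}}{q_s}\Big).
$$
Let $\sigma$ be the first round in which some $G_i$ exceeds $S$, or the last round if there is none.

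Draw $U$ uniformly from $(0,1]$, and end batches at the rounds $\lceil Se^{\kappa(g)(j+U)}-S\rceil$ for $j\ge0$. At the first batch end at or after $\sigma$, move to Tsallis-INF.

**Adversarial regret.** Fix a loss sequence and condition on the first batch, which costs at most $S$. The increments of $G_i$ are at most $2$. By optional stopping, the regret against $i\ne a$ up to round $\sigma$ equals
$$\mathbb E[G_i(\sigma)-g\sigma]\le S+2-g\,\mathbb E\sigma.$$

The time $\sigma$ is independent of $U$. So the first grid value $Se^{\kappa(g)(j+U)}$ that is at least $S+\sigma$ equals $(S+\sigma)e^{\kappa(g)U'}$, where $U'$ is uniform on $[0,1]$ given $\sigma$. By the definition of $\kappa$, the expected wait after $\sigma$ is at most $g(S+\mathbb E\sigma)+1$. The terms $g\,\mathbb E\sigma$ cancel, leaving at most $2S+3$.

Against arm $a$, the same rounds cost at most $K\Lambda^5\le S$. With Theorem 1, we get $\bar R_T\le7S+4\le14S$.

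**Stochastic instances.** With probability at least $1-2KT^{-2}$, all empirical means are within $\delta$ of the true means. For large $T$ this gives $a=i^*$ and $0<\Delta-6\delta\le g\le\Delta-2\delta$.

The increments of $G_i$ are then independent, with mean at most $-\delta$ and second moment at most $5/q_t$. Apply Bernstein's inequality with deviation $\delta(S+t)\ge\Lambda^4$ and $v\le5(S+t)^2/\Lambda^4$. It gives $\mathbb P(G_i(t)>S)\le e^{-\Omega(\Lambda^2)}$.

So with probability $1-o(1/T)$, Tsallis-INF is never started and $M_T\le3+\ln(1+T/S)/\kappa(g)$. The regret is $O(K\Lambda^5)$, and the bound on batches follows from the continuity of $\kappa$. $\blacksquare$

## 4 Conclusion

Optimal best-of-both-worlds regret needs $\Theta(\Gamma\ln T)$ batches on a stochastic instance. The factor $1/\Delta$ is forced by adversarial robustness alone. The iterated logarithm appears when the stochastic regret must also have the optimal order.

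Our results concern a known horizon and expected regret against loss sequences fixed in advance. The batch bound of Theorem 2 does not cover $H\ln^2T\gtrsim\sqrt{KT}$. In that range, the stochastic regret bound improves on the worst-case bound by at most a logarithmic factor.

## Appendix A Auxiliary information

We use three standard facts; see [4] for the first two.

- **Hoeffding's lemma.** A centered variable $\eta$ in an interval of length one satisfies $\mathbb Ee^{\lambda\eta}\le e^{\lambda^2/8}$. Consequently, a sum of $n$ such martingale differences exceeds $y>0$ with probability at most $e^{-2y^2/n}$.
- **Bernstein's inequality.** If $X_t\le b$ are independent, $b>0$ and $\sum\mathbb EX_t^2\le v$, then $\mathbb P(\sum(X_t-\mathbb EX_t)\ge y)\le\exp(-y^2/(2v+2by/3))$ for $y>0$.
- **Ville's inequality.** A nonnegative supermartingale that starts at $1$ ever reaches $y>0$ with probability at most $1/y$.

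The next lemma shows that the audit of a stochastic arm rarely reaches high levels.

**Lemma 1.** *Consider an audit of an arm with independent losses of mean $\mu$, where $g\le\mu-m\le3g$. Assume that $j_0=0$ or $u^2\ge1/g$. Let the admitted batch lengths depend arbitrarily on the past. Let the audit end at a stopping time, at the latest when $x>1$ or after the batch containing round $T$. Then, conditionally on the history at its start,*
$$
\mathbb E\sum h\,\mathbf 1\{d\ge j\}\lesssim\tau_j^{-7}\Lambda\quad(0\le j\le J),\qquad \mathbb P(x^{\rm end}>1)\le T^{-3}.
$$

*Proof.* Expectations over a single batch are conditional on the past.

**One batch.** We have $-3h\le\mathbb E\xi\le-h$. We claim that
$$
\mathbb Ee^{\lambda\xi}\le e^{-\lambda h/4}\qquad(0\le\lambda\le\phi).\tag{A.1}
$$
If $\bar n\ge1$, Hoeffding's lemma bounds the left side by $\exp(-\lambda h+\lambda^2h/(8\phi))$. If $\bar n<1$, then $|\lambda\xi|\le1$ and $\mathbb E\xi^2\le h/\phi$. The inequality $e^y\le1+y+\frac34y^2$ for $y\le1$ then bounds the left side by $1-\lambda h/4$. This proves (A.1).

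**A potential.** For $0\le y<z$ and $\lambda\ge1$, define
$$
\beta=e^{-\lambda(z-y)},\qquad f(x)=\min\{1,\ e^{\lambda(\max\{x,y\}-z)}\},\qquad V(x)=\int_0^x(f(s)-\beta)\,ds .
$$
Then $0\le V(x)\le(x-y)_+$ on the whole real line, so $V(x_+)=V(x)$. The function $\ln f$ is nondecreasing and $\lambda$-Lipschitz. Hence, for $\xi$ of either sign,
$$
V(x+\xi)-V(x)\le f(x)\,\frac{e^{\lambda\xi}-1}\lambda-\beta\xi .
$$
Since $h\le1\le\lambda$, we have $1-e^{-\lambda h/4}\ge h/5$. So whenever $\phi\ge\lambda$, (A.1) gives
$$
\mathbb EV(x+\xi)-V(x)\le-\frac{h}{5\lambda}\mathbf 1\{x\ge z\}+3\beta h.\tag{A.2}
$$

**Time spent at high levels.** The case $j=0$ is (3.2). For $1\le j\le J$, take
$$z=z_j,\qquad y=z_j-w_j/2,\qquad \lambda=256\tau_{j-1}^2.$$
Since $w_j/2\ge1/(32\tau_{j-1})$, we have $\beta\le e^{-8\tau_{j-1}}\le\tau_j^{-8}$. If $d\ge j-1$, then $\phi\ge\lambda$, because $\tau_{j-1}^2<\Lambda$. In that case (A.2) applies.

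If $d\le j-2$, then $x<z_{d+1}\le z_{j-1}$ and $V(x)=0$. There are three cases.

1. Suppose $\bar n<1$. By (3.2), $\xi\le1/\phi\le2^{-d-8}\le w_{d+2}/2$. Hence $x+\xi\le z_{d+2}-w_{d+2}/2\le y$, and $V$ stays zero.

2. Suppose $\bar n\ge1$ and $j>j_0$. Let $j'=\max\{d+2,\ j_0+1\}\le j$. Since $j'-j_0\le(d-j_0)_++2$, we have $\xi\le\omega\le w_{j'}/2$. Hence $x+\xi\le z_{j'}-w_{j'}/2\le y$, and $V$ stays zero.

3. Suppose $\bar n\ge1$ and $j\le j_0$. Then $u^2\ge1/g$. We use Hoeffding's inequality, then $e^{-s}\le6/s^3$, and then $\phi\ge gu$ and $h\le g$:
$$
\mathbb EV(x+\xi)\le\mathbb P(\xi>w_j/2)\le e^{-\phi w_j^2/(2h)}\le\frac{48h^3}{g^3u^3w_j^6}\le\frac{48h}{u\,w_j^6}.
$$
Here $u^2>\tau_{j_0+5}\ge\tau_j^{32}$ and $w_j\ge1/(8\tau_j)$. So the right side is $O(h\tau_j^{-10})$.

In every case,
$$
\mathbb EV(x+\xi)-V(x)\le-\frac h{5\lambda}\mathbf 1\{d\ge j\}+O(h\tau_j^{-8}).
$$
Sum over the batches, and use $V(0)=0$, $V\ge0$, $\sum h\le2\Lambda$ and $\lambda\le256\tau_j$. This proves the first claim.

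**Probability of an alarm.** Take $y=1/2$, $z=3/4$ and $\lambda=256\Lambda$, so that $\beta=T^{-64}$. If $d=J$, then $\phi\ge\lambda$ and (A.2) applies. If $d<J$, then $x+\xi\le1/4+1/128<y$, and $V$ stays zero. Summing gives $\mathbb EV(x^{\rm end})\le6\beta\Lambda$. Since $V(x)\ge1/8$ for $x>1$, we conclude that
$$\mathbb P(x^{\rm end}>1)\le48\Lambda T^{-64}\le T^{-3}.\qquad\blacksquare$$
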